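# On the choice of norm for nearest neighbor classification based on inter-point distances

Claude

*Autonomous unpublished manuscript*

**Abstract** The transformation TRIPD of Dutta and Ghosh replaces an observation by its distances from all training observations. Nearest neighbors are then found using an $l_p$ norm. Existing theory keeps the sample size fixed and supports every $p\le 1$ equally. We ask for which $p$ the classifier approaches the Bayes risk as the sample size $n$ grows, uniformly in the dimension $d$. The answer is $p=1$ and no other value. For finitely many latent factors and Gaussian noise of random scale, with an arbitrary joint law of factors, scale and label, the excess risk of the $l_1$ classifier tends to zero uniformly in $d$. No moment, smoothness or separation condition is needed, and no relation between $n$ and $d$. For every $p\neq1$, there is such a model in which the Bayes risk tends to zero while the misclassification probability comes as close to one as we please. In fixed dimension, the classifier is universally consistent exactly when $p\ge1$, and fractional norms fail already on the real line. In the normal versus $t$ example of Dutta and Ghosh, the limiting error is $0$ for $p=1$ and about $28.4\%$ for $p=2$.

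**Keywords** Bayes risk · Factor model · Fractional norm · HDLSS data · Inter-point distances · Stone's lemma · Universal consistency

## 1 Introduction

In fixed dimension, the $k$ nearest neighbor (NN) classifier is universally consistent. If $k\to\infty$ and $k/n\to0$, its error converges to the Bayes risk for every distribution (Stone 1977). This convergence is not uniform in the dimension. For two spherical normal classes differing only in scale, and any fixed $n$, the error tends to $1/2$ as $d\to\infty$, although the Bayes risk tends to zero (Hall et al. 2005).

For such high dimension, low sample size (HDLSS) data, Dutta and Ghosh (2016) used the transformation based on inter-point distances (TRIPD),

$$\mathbf z\mapsto d^{-1/2}\big(\|\mathbf z-\mathbf X_1\|,\ldots,\|\mathbf z-\mathbf X_n\|\big)^T,$$

followed by NN classification in the $l_p$ norm. We call this classifier NN-TRIPD$_p$. They considered finitely many sub-classes with concentrating distances and distinct locations or scales. For every $p\le1$, they proved that the error vanishes as $d\to\infty$. For $p=2$, they needed an extra condition that weakens as the sample grows. Their experiments showed no clear winner, and they chose between $p=1$ and $p=2$ by cross-validation.

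One might therefore expect the choice of $p$ to matter only for small samples. To see that it matters more, let $\mathbf X=\sqrt A\,\mathbf Z$, where $\mathbf Z\sim N_d(\mathbf 0,\mathbf I_d)$ and $A$ is random. As $d\to\infty$, scaled distances converge to $\sqrt{A_i+A_l}$ for $i\ne l$. Take a test case with $A=1$ and a training observation with $A_i=1-h$. The $p$-th power of their distance after TRIPD converges to

$$(2-h)^{p/2}+\sum_{l\ne i}\Big|\sqrt{1+A_l}-\sqrt{1-h+A_l}\Big|^p. \tag{1}$$

The first term decreases linearly in $h$, while the sum is of order $n|h|^p$. For $p>1$, an observation of slightly smaller scale is thus preferred to one of exactly the right scale, however large $n$ is. A single coordinate overrules all the others.

For $p<1$, the roles are reversed. If one coordinate of the difference vanishes, a displacement of size $h$ changes its contribution by order $h^p$, and the remaining contributions by order $nh$. Again, a single coordinate can decide.

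Several related classifiers have been studied since. Pal et al. (2016) introduced the mean absolute difference of distances (MADD). Roy et al. (2022) generalized it to detect differences in marginal distributions, and Ghosh et al. (2024) used minimum distances as features. These papers prove perfect classification as $d\to\infty$, under concentration and separation conditions. Ghosh et al. (2026) let both $n$ and $d$ grow, and showed that a subsampled version of NN-MADD agrees with the full version. As far as we know, no analog of Stone's theorem is available for NN-TRIPD or NN-MADD, even in fixed dimension.

In this article, we prove such a theorem (Sect. 2), and we show that for $p=1$ it holds uniformly in the dimension under a latent factor model (Sect. 3). Every other exponent fails (Sect. 4). All proofs are in the Appendix.

## 2 NN-TRIPD in fixed dimension

Let $(\mathbf X_i,Y_i)$, $0\le i\le n$, be i.i.d. in $\mathbb R^d\times\{1,\ldots,J\}$, where the index $0$ denotes the test case. Put $D_{il}=\|\mathbf X_i-\mathbf X_l\|/\sqrt d$. For $0<p<\infty$ and $i\ne j$, define

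$$\rho_p(j,i)=\Big(\frac1n\sum_{l\ne j}|D_{il}-D_{jl}|^p\Big)^{1/p}. \tag{2}$$

Let $\mathcal N_j$ consist of the $k=k_n$ indices $i\ne j$ with the smallest $\rho_p(j,i)$. Ties are broken by independent uniform marks attached to the observations. NN-TRIPD$_p$ takes a majority vote over $\mathcal N_0$. Taking $p=1$ and deleting the term $l=i$ from (2) gives NN-MADD.

We write $L_{n,d}(p)$ for the misclassification probability of NN-TRIPD$_p$, and $L_d^*$ for the Bayes risk. We call $(k_n)$ *admissible* if $k_n\to\infty$ and $k_n/n\to0$.

**Theorem 1** *Let $(k_n)$ be admissible.*

*(a) If $p\ge1$, then $L_{n,d}(p)\to L_d^*$ as $n\to\infty$, for every $d$ and every law of $(\mathbf X,Y)$. The same holds for NN-MADD.*

*(b) For every $\varepsilon\in(0,1)$, there is a two class problem on $[0,1]$ with Bayes risk $0$ such that $\limsup_n L_{n,1}(p)\ge1-\varepsilon$ for all $p\in(0,1)$.*

So, in every dimension, NN-TRIPD$_p$ is universally consistent if and only if $p\ge1$. All $l_p$ distances coincide on the real line, so the failure in (b) is created by the transformation. A training observation midway between two points is equally far from both, and it supplies the vanishing coordinate mentioned in Sect. 1.

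## 3 Consistency of the $l_1$ classifier in growing dimension

Let $W=(U,A)$ be a latent variable in $\mathbb R^m\times(0,\infty)$, where $m\ge0$ is fixed. Here $U$ is a vector of factors and $A$ is a noise level. The joint law of $(W,Y)$ is arbitrary, but it does not depend on $d$. Put $\eta_r(w)=P(Y=r\mid W=w)$ and

$$L^*=1-E\max_r\eta_r(W),\qquad L^{\rm NN}=1-E\sum_r\eta_r^2(W).$$

These are the Bayes risk and the limiting $1$-NN risk for someone who observes $W$. Recall that $L^{\rm NN}\le2L^*$ (Cover and Hart 1967).

### 3.1 Distributions with Gaussian noise

Consider the following model.

(G) *For $d>m$, $\mathbf X=\sqrt d\,\boldsymbol\Gamma_dU+\sqrt A\,\mathbf Z$. The $d\times m$ matrix $\boldsymbol\Gamma_d$ has orthonormal columns, and $\mathbf Z\sim N_d(\mathbf 0,\mathbf I_d)$ is independent of $(W,Y)$.*

The classifier knows neither $m$ nor $\boldsymbol\Gamma_d$. The model contains the scale problems in Examples 2 and 4 of Dutta and Ghosh (2016). It also contains their Example 5 (equicorrelated normal classes) and Example 7 (normal versus $t$), which their theorems do not cover.

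**Theorem 2(a)** *Assume (G), and let $(k_n)$ be admissible. Then*

$$\lim_{n\to\infty}\ \sup_{d>m}\ \{L_{n,d}(1)-L_d^*\}=0. \tag{3}$$

*Moreover, $L_{n,d}(1)\to L^*$ as $\min(n,d)\to\infty$, and $L_d^*\to L^*$ as $d\to\infty$. If $k=1$ is used instead, then $L_{n,d}(1)\to L^{\rm NN}$ as $\min(n,d)\to\infty$. All of this also holds for NN-MADD.*

For a given latent law and a given tolerance, one sample size therefore suffices in all dimensions. The classes may overlap, the law of $W$ may be singular or heavy tailed, and the $\eta_r$ need only be measurable.

### 3.2 Distributions with general noise

For $w=(u,a)$ and $z=(v,b)$, define

$$\kappa(w,z)=\big(|u-v|^2+a+b\big)^{1/2}.$$

Under (G), this is the limit of the scaled distance between two observations (cf. El Karoui 2010). If $d$ tends to infinity first, normality can be replaced by the following assumptions.

(B1) *$\mathbf X$ and $Y$ are conditionally independent given $W$.*

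(B2) *$D_{01}-\kappa(W_0,W_1)\to0$ in probability as $d\to\infty$.*

**Theorem 2(b)** *Assume (B1) and (B2). If $(k_n)$ is admissible, then $\lim_n\limsup_d|L_{n,d}(1)-L^*|=0$. For $k=1$, the same holds with $L^{\rm NN}$ in place of $L^*$. Both statements also hold for NN-MADD.*

The sub-class setting of Dutta and Ghosh (2016, Theorem 2(b)) corresponds to the case where $W$ takes finitely many values and determines $Y$.

## 4 Classifiers based on other norms

**Theorem 3** *Let $(k_n)$ be admissible, $p\ne1$ and $\varepsilon\in(0,1)$. There is a two class model (G) with $L^*=0$ such that*

$$\limsup_{n\to\infty}\ \liminf_{d\to\infty}L_{n,d}(p)\ge1-\varepsilon .$$

*A single model with $m=0$ works for all $p>1$. A single model with $m=1$ and constant $A$ works for all $p<1$.*

Theorems 2(a) and 3 answer our question: *NN-TRIPD$_p$ has the property (3) in every model (G) if and only if $p=1$.*

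For $p\ge2$ and $k=1$, the failure occurs in a familiar problem. Example 7 of Dutta and Ghosh (2016) has the equally likely classes $N_d(\mathbf 0,\mathbf I_d)$ and $t_{3,d}(\mathbf 0,\mathbf I_d/3)$. This is (G) with $m=0$, where $A=1$ in the first class and $A\sim1/\chi_3^2$ in the second. Hence $L^*=0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 4** *In this example with $k=1$, we have $\lim_n\limsup_d|L_{n,d}(p)-\ell(p)|=0$, where*

$$\ell(p)=\begin{cases}0,&1\le p<2,\\ (1-e^{-\lambda})/2\approx0.284,&p=2,\\ 1/2,&p>2,\end{cases}\qquad \lambda=\frac{8\varphi(1)}{1+2\{1-\Phi(1)\}/\varphi(1)} .$$

For $n=20$ and $d=500$, Dutta and Ghosh found the $l_1$ error in this example to be about half the $l_2$ error. Theorem 4 does not predict those finite sample values. It shows that, in the HDLSS limit, more training data do not close the gap.

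## 5 Some discussions on earlier methods

Representing observations by their dissimilarities is an older idea (see, e.g., Pekalska et al. 2001). The resulting distance depends on the sample that also casts the votes. So consistency results for a fixed metric (Cérou and Guyader 2006; Collins et al. 2020; Pestov 2025) do not apply directly. Nor do those of Hatko (2015) for random norms independent of the sample. In latent factor models with Gaussian classes, Bing and Wegkamp (2023) obtained rates for linear rules based on principal components. Theorem 2(a) gives no rate, but it allows any latent law.

Our positive results use the cone and exchangeability argument of Stone (1977). We prove a cone lemma for the empirical distance (2), with a margin that survives the noise at all scales above a constant multiple of $d^{-1/2}$. No factor involving $\log n$ is lost, because (2) averages over the sample. Below that scale, the noise smooths the posterior law of $W$. There we use the covering argument for kernel rules of Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

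For $p<1$, we use a Cantor set with atoms attached to its cells. This pattern is due to Preiss (1979) and appears in the three papers on fixed metrics cited above. Pestov (2025) also showed that a specially chosen metric can defeat the NN rule on the line. Hatko (2015) observed that the cone lemma fails for $l_{1/2}$ in the plane. The new step here is to place midpoints so that TRIPD itself turns the atoms into hubs.

## 6 Concluding remarks

Among the $l_p$ norms, only $l_1$ makes NN-TRIPD consistent uniformly in the dimension for all latent laws. This gives a theoretical reason to use it as the default.

The uniformity is in $d$, and not in the latent law. We have proved it for finitely many factors and conditionally spherical Gaussian noise. For general noise, we have only the iterated limit of Theorem 2(b). Assumption (B1) excludes class information carried by finer features of the noise. Example 6 of Dutta and Ghosh (2016), where $l_2$ performed better, is of that kind.

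## Appendix: Proofs and mathematical details

We treat two cases together.

- In *Case I* (fixed dimension), $p\ge1$, $m=d$, $W=(\mathbf X/\sqrt d,0)$ and $\mathcal W=\mathbb R^m\times\{0\}$. Then $D_{il}=\kappa(W_i,W_l)$.
- In *Case II* (Sect. 3), $p=1$ and $\mathcal W=\mathbb R^m\times(0,\infty)$.

The Euclidean norm is $|\cdot|$. Open balls $B(x,s)$, interiors and gradients are taken within $\mathcal W$. Let $\mu$ be the law of $W$, and put $\langle y\rangle=1+\kappa(y,0)$. Note that $\kappa$ satisfies the triangle inequality.

We may assume that the support of $U$ affinely spans $\mathbb R^m$. Otherwise, translate the data and reduce $m$, which preserves all distances and the form of (G).

Choose support points of $\mu$ whose $u$-components $v_0,\ldots,v_m$ are affinely independent. Then $\max_r|\alpha_0+\alpha^Tv_r|$ is a norm on $(\alpha_0,\alpha)$. So there are small balls $B_0,\ldots,B_m$ around these points and $c_0>0$ with

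$$\max_r\inf_{(v,b)\in B_r}|\alpha_0+\alpha^Tv|\ge c_0|(\alpha_0,\alpha)|\quad\text{for all }(\alpha_0,\alpha). \tag{4}$$

Put $\beta=\frac12\min_r\mu(B_r)>0$. Call a probability measure $\nu$ *spread* if $\nu(B_r)\ge\beta$ for all $r$. Define

$$F_{\nu,x}(y)=\|\kappa(y,\cdot)-\kappa(x,\cdot)\|_{L^p(\nu)}.$$

**Lemma 1** *For compact $K\subset\mathcal W$, there is $c>0$ such that $F_{\nu,x}(y)\ge c\langle y\rangle\min(1,|y-x|)$ for all spread $\nu$, all $x\in K$ and all $y\in\mathcal W$.*

*Proof of Lemma 1* Let $T(u,a)=(|u|^2+a,-2u)$. For $z=(v,b)$, the difference $\kappa^2(y,z)-\kappa^2(x,z)$ is the affine function of $v$ with coefficients $Ty-Tx$. On $\bigcup B_r$, we have $\kappa(y,z)+\kappa(x,z)\le C\langle y\rangle$. By (4),

$$F_{\nu,x}(y)\ge\frac{\beta c_0|Ty-Tx|}{C\langle y\rangle}.$$

If $\langle y\rangle$ exceeds a constant depending on $K$, then $|Ty-Tx|\ge\langle y\rangle^2/2$. Otherwise, $y$ lies in a bounded set, and $|Ty-Tx|\ge c'|y-x|$ because $T^{-1}$ is a polynomial map. □

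**Lemma 2** *Let $x,x',y\in\mathcal W$ satisfy $0<t=|x'-y|\le r=|x-y|$. Suppose that $e=(x-y)/r$ and $e'=(x'-y)/t$ satisfy $|e-e'|\le\theta$. On the triangle $xx'y$, let every $\kappa(\cdot,z)$ be $\Lambda$-Lipschitz. For $z$ outside a set of $\nu$-measure at most $\theta^p$, let it have a continuous gradient there, of norm at most $\Lambda$ and oscillation at most $\theta$. Then*

$$F_{\nu,x}(x')\le(1-t/r)F_{\nu,x}(y)+(3\Lambda+1)\theta t .$$

*Proof of Lemma 2* Write $f=\kappa(\cdot,z)$. Then $f(x')-f(x)=(1-t/r)\{f(y)-f(x)\}+R(z)$, where

$$R(z)=f(x')-f(y)-(t/r)\{f(x)-f(y)\}.$$

We always have $|R(z)|\le2\Lambda t$. Outside the exceptional set,

$$|R(z)|=t\Big|\int_0^1\{\nabla f(y+ste')^Te'-\nabla f(y+sre)^Te\}\,ds\Big|\le(\Lambda+1)\theta t.$$

Minkowski's inequality, valid since $p\ge1$, gives the result. □

In the next lemma, $n\to\infty$ along any subsequence, and $d$ may depend on $n$. The surrogates $\hat W_l\in\mathcal W$ are obtained by applying a common function, which may depend on $n$, to $(W_l,\mathbf X_l)$.

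**Lemma 3** *Let $k/n\to0$, $\delta_n\to0$, and let $\eta:\mathcal W\to[0,1]$ be Borel. Assume the following.*

(C1) *$\hat W_0-W_0\to0$ in probability.*

(C2) *$P(\mathcal E)\to1$, where $\mathcal E$ is the event that, for all $0\le i\le n$,*
$$e_i:=n^{-1}\sum_{l\ne i}|D_{il}-\kappa(\hat W_i,\hat W_l)|\le\delta_n\langle\hat W_i\rangle .$$

(C3) *For every $M>0$,*
$$E\,\frac1k\sum_{i\in\mathcal N_0}\mathbb 1\{|\hat W_i-\hat W_0|\le M\delta_n\}\,|\eta(W_i)-\eta(W_0)|\to0.$$

*In Case I, take $\hat W_l=W_l$ and $\delta_n=0$, so that these conditions are automatic. Then, for NN-TRIPD$_p$ and for NN-MADD,*

$$S_n:=\frac1k\sum_{i\in\mathcal N_0}|\eta(W_i)-\eta(W_0)|\quad\text{satisfies}\quad ES_n\to0 .$$

*Proof of Lemma 3* Let $\nu_j$ be the empirical measure of $\{\hat W_l:l\ne j\}$, and put $F_j=F_{\nu_j,\hat W_j}$. Separating the term $l=i$ in (2) gives

$$\big|\rho_p(j,i)-F_j(\hat W_i)-n^{-1}H(\hat W_j,\hat W_i)\big|\le e_i+e_j. \tag{5}$$

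Here $H=0$ in Case I, and $H(x,y)=\kappa(x,y)-|\kappa(y,y)-\kappa(x,y)|$ in Case II. For MADD, subtract $\kappa(x,y)$ from $H$. In all cases, $|H(x,y)|\le\kappa(x,y)$.

*Step 1: Constants.* Fix $\alpha>0$ and a compact $K\subset\mathcal W$ whose interior has $\mu$-measure above $1-\alpha$. Take $r_0\in(0,1]$ and a compact convex $K'\subset\mathcal W$ containing all points within $r_0$ of $K$.

In Case II,

$$\nabla\kappa(\cdot,z)=(u-v,\tfrac12)/\kappa,\qquad \nabla^2\kappa=(\Pi-\nabla\kappa\nabla\kappa^T)/\kappa,$$

where $\Pi$ projects on the $u$-coordinates. Both are bounded on $K'$, uniformly in $z$. In Case I, $\kappa(\cdot,z)=|\cdot-z|$.

In either case, choose $\Lambda\ge1$ bounding, on $K'$, the gradients and Lipschitz constants of all $\kappa(\cdot,z)$, and the Lipschitz constants of $H(x,\cdot)$ for $x\in K$. With $c$ from Lemma 1, put

$$\theta=\frac{c}{6\Lambda+2},\qquad R_0=\max_{y\in K'}\langle y\rangle,\qquad M=\frac{16R_0}{c} .$$

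In Case II, shrink $r_0$ so that the gradients oscillate by at most $\theta$ on subsets of $K'$ of diameter at most $2r_0$. Call $j$ *good* if $\hat W_j\in K$ and $\nu_j$ is spread.

In Case I, choose $s>0$ with

$$\mu\{x:\mu(\{x\})=0,\ \mu(B(x,s))\ge\theta^p\}<\alpha.$$

Shrink $r_0$ below $s/3$ so that the gradient of $|\cdot-z|$ oscillates by at most $\theta$ on $B(x,3r_0)$ whenever $|z-x|\ge s$. Call $j$ *good* if $W_j\in K$, $\nu_j$ is spread, and $\nu_j(B(W_j,s))\le\theta^p$.

Suppose, in Case I, that $W_0$ is an atom. With probability tending to one, it has at least $k$ copies in the sample. These have $\rho_p=0$, and all other points have $\rho_p>0$. (For MADD, the latter follows from (5) and Lemma 1 when $\nu_0$ is spread and $n$ is large.) Then $S_n=0$.

Using (C1) and the law of large numbers, we obtain in both cases

$$\limsup_nP(0\text{ is not good},\ S_n\ne0)\le2\alpha. \tag{6}$$

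*Step 2: Neighbors are close.* Fix $\gamma\in(0,r_0]$. Suppose that $\mathcal E$ holds and $0$ is good. By (5),

$$|\rho_p(0,i)-F_0(\hat W_i)|\le C(\delta_n+1/n)\langle\hat W_i\rangle.$$

For large $n$, Lemma 1 gives $\rho_p(0,i)\ge c\gamma/2$ whenever $|\hat W_i-\hat W_0|>\gamma$. On the other hand, $\rho_p(0,i)<c\gamma/2$ whenever $|\hat W_i-\hat W_0|\le\gamma':=\min\{r_0,c\gamma/(4\Lambda)\}$.

Almost surely, $\mu(B(W_0,\gamma'/3))>0$. By (C1), the fraction of indices with $|\hat W_i-W_i|>\gamma'/3$ tends to zero in probability. So, with probability tending to one, at least $k$ indices satisfy $|\hat W_i-\hat W_0|\le\gamma'$. Hence

$$P\Big(0\text{ is good},\ \max_{i\in\mathcal N_0}|\hat W_i-\hat W_0|>\gamma\Big)\to0. \tag{7}$$

*Step 3: No observation is used too often.* Let $\chi(j,i)$ be the indicator that $\mathcal E$ holds, $j$ is good, $i\in\mathcal N_j$, and $M\delta_n<|\hat W_i-\hat W_j|\le r_0$. Partition the unit sphere of $\mathbb R^{m+1}$ into $C_1$ sets of diameter at most $\theta$. We claim that, for $n\ge4\Lambda/c$,

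$$\sum_j\chi(j,i)\le C_1k\quad\text{for every }i. \tag{8}$$

If not, there are $k+1$ indices counted in (8) whose directions from $y=\hat W_i$ lie in the same set. Let $j$ be one farthest from $y$, and let $j'$ be any of the other $k$. Put $t=|\hat W_{j'}-y|>M\delta_n$.

Lemmas 1 and 2, with $x=\hat W_j$ and $x'=\hat W_{j'}$, give $F_j(\hat W_{j'})\le F_j(y)-ct/2$. By (5),

$$\rho_p(j,j')-\rho_p(j,i)\le-ct/2+\Lambda t/n+4R_0\delta_n<0 .$$

So $k$ indices are strictly closer to $j$ than $i$ is. This contradicts $i\in\mathcal N_j$ and proves (8).

*Step 4: Conclusion.* Choose a uniformly continuous $g:\mathcal W\to[0,1]$, with modulus of continuity $\omega$, such that $\int|\eta-g|\,d\mu<\alpha/(C_1+1)$. Put $\xi_i=|\eta(W_i)-g(\hat W_i)|$. By (C1), $\limsup_n E\xi_0\le\alpha/(C_1+1)$. Exchangeability and (8) give

$$E\sum_i\chi(0,i)\xi_i=E\Big[\xi_0\sum_j\chi(j,0)\Big]\le C_1k\,E\xi_0 .$$

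For neighbors with $\chi(0,i)=1$, use

$$|\eta(W_i)-\eta(W_0)|\le\xi_i+\xi_0+\omega(|\hat W_i-\hat W_0|).$$

For neighbors with $|\hat W_i-\hat W_0|\le M\delta_n$, use (C3). Together with (C2), (6) and (7), this yields $\limsup_n ES_n\le3\alpha+\omega(\gamma)$. Let $\gamma\to0$, and then $\alpha\to0$. □

*Proof of Theorem 1(a)* We first record a consequence of Lemma 3 under (B1), which is trivially satisfied in Case I. Given all $(W_l,\mathbf X_l)$ and the marks, the labels are independent with probabilities $\eta_r(W_l)$. Let $\hat\eta_r$ be the fraction of votes for class $r$, and let $S_{n,r}$ be $S_n$ for $\eta=\eta_r$. Then

$$0\le L_{n,d}(p)-L^*\le\sum_rE|\hat\eta_r-\eta_r(W_0)|\le\sum_rES_{n,r}+\frac{J}{2\sqrt k}. \tag{9}$$

For $k=1$ and $\mathcal N_0=\{i\}$, the error equals $1-E\sum_r\eta_r(W_0)\eta_r(W_i)$. Hence

$$|L_{n,d}(p)-L^{\rm NN}|\le\sum_rES_{n,r}. \tag{10}$$

The same bounds hold for NN-MADD. In Case I, $L^*=L_d^*$, so (9) and Lemma 3 prove the result. □

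*Proof of Theorem 2(a)* Let $n$ and $d$ both tend to infinity. We verify (C1)–(C3). Put $\mathbf X^\perp=\mathbf X-\boldsymbol\Gamma_d\boldsymbol\Gamma_d^T\mathbf X$ and

$$\hat W=(\hat U,\hat A)=\big(\boldsymbol\Gamma_d^T\mathbf X/\sqrt d,\ \|\mathbf X^\perp\|^2/d\big),\qquad \Theta=\mathbf X^\perp/\|\mathbf X^\perp\|,\qquad h=d^{-1/2}.$$

Given $W$, we have $\hat U\sim N_m(U,A\mathbf I_m/d)$ and $\hat A\sim A\chi^2_{d-m}/d$. So $|\hat W_0-W_0|/h$ is bounded in probability, which gives (C1).

For $i\ne l$,

$$D_{il}^2=\kappa^2(\hat W_i,\hat W_l)-2(\hat A_i\hat A_l)^{1/2}\,\Theta_i^T\Theta_l.$$

Since $\kappa(\hat W_i,\hat W_l)\ge\hat A_l^{1/2}$, it follows that

$$|D_{il}-\kappa(\hat W_i,\hat W_l)|\le2\hat A_i^{1/2}|\Theta_i^T\Theta_l| .$$

The $\Theta_l$ are i.i.d. uniform on the unit sphere of a $(d-m)$-dimensional space. Given $\Theta_i$, the $n$ variables $\sqrt{d-m}\,|\Theta_i^T\Theta_l|$ are i.i.d., with mean at most $1$ and fourth moment at most $3$. Their average exceeds $2$ with probability at most $C/n^2$, where $C$ is absolute. A union bound over $i$ gives (C2) with $\delta_n=4/\sqrt{d-m}$.

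We turn to (C3). Since $|\hat W_0-W_0|/h$ is bounded in probability, it suffices to prove (C3) with its indicator replaced by

$$\iota_i=\mathbb 1\{W_0\in K,\ |\hat W_i-W_0|\le M'h\},$$

for each compact $K\subset\mathcal W$ and each $M'>0$.

Condition on $W_0$, all the $\mathbf X_l$ and the marks. This determines $\mathcal N_0$ and the $\iota_i$. For $i\ge1$, the conditional law of $W_i$ is proportional to $\exp\{-dI(\hat W_i,w)/2\}\,\mu(dw)$, where

$$I(\hat w,w)=\frac{|\hat u-u|^2}{a}+\frac{\hat a}{a}-1-\log\frac{\hat a}{a}.$$

Let $K'\subset\mathcal W$ be a compact neighborhood of $K$. For $\hat w,w\in K'$, we have $I\le C|w-\hat w|^2$. For $\hat w\in K'$ and all $w\in\mathcal W$, we have $I\ge c_1\min(1,|w-\hat w|^2)$. To see the latter, treat $\hat a/a\in[1/2,2]$ and its complement separately.

Thus, when $\iota_i=1$ and $d$ is large, $\exp(-dI/2)$ is bounded below by a positive constant on $B(W_0,h)$. It is bounded above everywhere by $C\psi(w-W_0)$, where

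$$\psi(v)=\exp\{-c_2\min(1,|v|^2)/h^2\}.$$

The constants depend only on $K$ and $M'$. Consequently, for every Borel $f\ge0$,

$$E\,\frac1k\sum_{i\in\mathcal N_0}\iota_i\,f(W_i,W_0)\le C\int\!\!\int_K\frac{\psi(w-w_0)f(w,w_0)}{\mu(B(w_0,h))}\,\mu(dw_0)\,\mu(dw). \tag{11}$$

Cover $K$ by $O(h^{-m-1})$ grid cubes $Q$ of diameter $h/2$. For each of them, $\int_Q\mu(dw_0)/\mu(B(w_0,h))\le1$. Also,

$$\sum_Q\sup_{w_0\in Q}\psi(w-w_0)\le C+Ch^{-m-1}e^{-c_2/h^2}\le C',$$

uniformly in $w$ and small $h$. So, if $f$ depends only on $w$, the right side of (11) is at most $C''\int f\,d\mu$. If $f=\mathbb 1\{|w-w_0|>t\}$ with $t\in(0,1)$, it is $O(h^{-m-1}e^{-c_2t^2/h^2})$, which tends to zero.

For a uniformly continuous $g:\mathcal W\to[0,1]$ with modulus $\omega$,

$$|\eta(w)-\eta(w_0)|\le|\eta-g|(w)+\mathbb 1\{|w-w_0|>t\}+\omega(t)+|\eta-g|(w_0).$$

Apply (11) to the first two terms, and bound the last two directly. The limit superior of the expectation in question is then at most $(C''+1)\int|\eta-g|\,d\mu+\omega(t)$. This can be made arbitrarily small, which proves (C3).

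Lemma 3, (9) and (10) now give both limits as $\min(n,d)\to\infty$. Since $L^*\le L_d^*\le L_{n,d}(1)$, we also get $L_d^*\to L^*$.

Finally, suppose that (3) fails. Then $L_{n,d_n}(1)-L^*_{d_n}$ stays away from zero along a subsequence on which $d_n$ is either constant or tends to infinity. The first possibility contradicts Theorem 1(a), and the second contradicts what we have just proved. □

*Proof of Theorem 2(b)* Take $\hat W=W$. Choose $\delta_n\in(0,1/n)$ so small that

$$P(0<|W_i-W_0|\le n\delta_n\text{ for some }i\le n)\le1/n.$$

Then (C1) and (C3) hold. By (B2), there is $d_0(n)$ such that $P(\mathcal E)\ge1-1/n$ for all $d\ge d_0(n)$. Apply Lemma 3, (9) and (10) along an arbitrary sequence $d_n\ge d_0(n)$. □

The remaining proofs use the scores

$$q(i)=\kappa(W_0,W_i)^p+\sum_{l\ne0,i}|\kappa(W_i,W_l)-\kappa(W_0,W_l)|^p .$$

In fixed dimension, $n\rho_p(0,i)^p=q(i)$. Under (G) with $n$ fixed, $n\rho_p(0,i)^p\to q(i)$ in probability as $d\to\infty$. Hence any decision forced by strict inequalities among the $q(i)$ is made with probability tending to one.

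*Proof of Theorem 1(b), and of Theorem 3 for $p<1$* We construct one law for $(U,Y)$ with $U\in[0,1]$. For Theorem 1(b), take $\mathbf X=U$. For Theorem 3, take (G) with $m=1$ and $A=1/2$. Then $\kappa(u,v)=\{(u-v)^2+\sigma^2\}^{1/2}$, with $\sigma=0$ and $\sigma=1$, respectively.

Put $\Delta(x,y,z)=|\kappa(x,z)-\kappa(y,z)|$. On $[0,1]$, we have $\kappa\le\sqrt2$, and therefore

$$\tfrac13|x-y|\,|x+y-2z|\le\Delta(x,y,z)\le|x-y|. \tag{12}$$

*Construction.* Intervals of generation $s$ have length $\ell_s$ and weight $\pi_s$. The first generation is $[0,1]$, with $\ell_1=\pi_1=1$. Given generation $s$, choose $n_s>n_{s-1}$ (where $n_0=1$) with

$$k_{n_s}\ge8^s,\qquad k_{n_s}/n_s\le4^{-s}\pi_s.$$

Put $b_s=\lceil4^{-s}n_s\pi_s\rceil$ and $\pi_{s+1}=\pi_s/b_s$. Then $4^s/2\le n_s\pi_{s+1}\le4^s$. Suppressing the dependence of the $a_j$ on $s$, define

$$a_0=\ell_s,\qquad a_{j+1}=\Big(\frac{a_j}{100n_s}\Big)^{4s},\qquad \ell_{s+1}=a_{b_s+1}.$$

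An interval $I=[h,h+\ell_s]$ of generation $s$ has the *hub* $h$. For $1\le j\le b_s$, it has the *midpoint* $h+a_j/2$ and the *child* $I_j=[h+a_j,\ h+a_j+\ell_{s+1}]$. The children form generation $s+1$.

Class 1 has prior probability $1-\varepsilon$. Its law gives mass $\pi_s$ to each interval of generation $s$, and it is carried by the limiting Cantor set.

Class 2 has prior probability $\varepsilon$. Its law gives mass $2^{-s-1}\pi_s$ to each hub, and mass $2^{-s-1}\pi_{s+1}$ to each midpoint, of generation $s$. These masses sum to one. The atoms lie outside the Cantor set, so $U$ determines $Y$.

By induction, every point of the support outside an interval of generation $s$ is at distance at least $\ell_s$ from that interval.

*Claim.* Let $n=n_s$ and $1/s\le p\le1-1/s$. Let the test point $x$ lie in the child $I_j$ of $I$, and let the training sample contain $h$ and $h+a_j/2$. Then every training point $y\notin I_j\cup\{h,h+a_j/2\}$ has a larger score than $h$.

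First suppose that $y\notin[h,h+a_j+\ell_{s+1}]$. Then $|y-h|\ge a_{j-1}/2$, while $|x-h|\le2a_j$. So $\kappa(x,y)\ge\kappa(x,h)$. By (12),

$$\Delta(x,y,h)\ge\tfrac13\{(y-h)^2-(x-h)^2\}\ge a_{j-1}^2/16>2a_jn^s .$$

As $sp\ge1$, the single term $\Delta(x,y,h)^p$ in the score of $y$ exceeds $n(2a_j)^p$. This bounds the entire sum in the score of $h$.

Otherwise, $y=h+t$ with $a_{b_s}/2\le t\le2a_{j+1}$. Pair the $n$ terms of the two scores as follows:

- $\kappa(x,h)$ with $\kappa(x,y)$;
- $\Delta(x,h,y)$ with $\Delta(x,y,h)$;
- $\Delta(x,h,z)$ with $\Delta(x,y,z)$, for each remaining training point $z$.

The members of each pair differ by at most $t$.

Every support point $z\ne h+a_j/2$ satisfies $z\le h+2a_{j+1}$ or $z\ge h+a_j$. Thus $|x+h-2z|\ge a_j/2$, and $\Delta(x,h,z)\ge a_j^2/6$ by (12). Also $\kappa(x,h)\ge a_j^2/6$. For $u>0$ and $v\ge0$, we have $u^p-v^p\le u^{p-1}|u-v|$. So the pairs not involving the midpoint favor $y$ by at most $6nt/a_j^2$ in total.

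For $z=h+a_j/2$, (12) gives $\Delta(x,y,z)\ge a_jt/6$. Since $\kappa(h,z)=\kappa(h+a_j,z)$,

$$\Delta(x,h,z)\le\ell_{s+1}\le2^{-s}a_{b_s}^2/12\le2^{-s}a_jt/6 .$$

Each copy of this midpoint therefore favors $h$ by at least $(1-2^{-sp})(a_jt/6)^p\ge a_jt^p/12$. This exceeds $6nt/a_j^2$, because

$$t^{1-p}\le(2a_{j+1})^{1/s}\le2\Big(\frac{a_j}{100n}\Big)^4<\frac{a_j^3}{72n}.$$

The claim is proved.

*Conclusion.* Fix $p<1$ and a test point from class 1. Let $n=n_s$ and $k=k_{n_s}$. The following training counts are binomial.

- The number of copies of $h$ has mean at least $\varepsilon2^{s-1}k$.
- The number of copies of $h+a_j/2$ has mean at least $\varepsilon2^{s-2}$.
- The number of points in $I_j$ has mean at most $n\pi_{s+1}\le2^{-s}k$.

By the inequalities of Chebyshev and Markov, with probability tending to one as $s\to\infty$, these counts are at least $k$, at least $1$, and less than $k/2$, respectively.

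The claim then places all $k$ neighbors in $I_j\cup\{h,h+a_j/2\}$. More than half of them are copies of the two atoms, so the vote goes to class 2. As class 1 has probability $1-\varepsilon$, both assertions follow. □

*Proof of Theorem 3 for $p>1$* Take $m=0$. Class 1 has prior probability $1-\varepsilon$ and $A=1$. In class 2, let $A\in(0,1)$ satisfy

$$P(A>1-e^{-n}\mid Y=2)\ge\sqrt{k_n/n}\quad\text{for all }n.$$

Such a law exists because $k_n/n\to0$. Clearly $L^*=0$.

For a test case from class 1, the score is given by (1). Training points of class 1 have score $2^{p/2}$. A point with $A_i=1-h$ and $0<h<e^{-n}$ has score at most $(2-h)^{p/2}+nh^p$. This is less than $2^{p/2}$ for large $n$, since $ne^{-n(p-1)}\to0$.

The number of such points is binomial with mean at least $\varepsilon\sqrt{nk_n}$. So it exceeds $k_n$ with probability tending to one, and then all $k_n$ neighbors belong to class 2. □

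*Proof of Theorem 4* Condition on $A_0=x$ and write $A_i=x-h$. Then

$$q(i)=(2x-h)^{p/2}+\sum_{l\ne0,i}\frac{|h|^p}{\big(\sqrt{x+A_l}+\sqrt{x-h+A_l}\big)^{p}} .$$

Each summand increases with $|h|$ on either side of zero. By the law of large numbers, for each small $\gamma>0$ there is $c>0$ such that, with probability tending to one, all points with $|h|>\gamma$ have $q(i)\ge cn$.

If $x\ne1$, some training point has $h=o_P(1)$, and hence score $o_P(n)$. All points of class 1 have $h=x-1\neq0$. So test cases from class 2 are classified correctly with probability tending to one.

Now let $x=1$. Points of class 1 are present with probability tending to one, and they have score $2^{p/2}$. Points with $h<0$ have larger scores. Put $\tau_p=E\{4(1+A)\}^{-p/2}$, where the expectation is over both classes. Uniformly over the training points with $0<h\le\gamma$,

$$q(i)-2^{p/2}=h\Big[nh^{p-1}\tau_p\{1+O(\gamma)+o_P(1)\}-p\,2^{p/2-2}\{1+O(\gamma)\}\Big]. \tag{13}$$

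For $p=1$ and small $\gamma$, this is positive with probability tending to one. Hence $\ell(1)=0$.

For $p>1$, let $h_n=\{p\,2^{p/2-2}/(n\tau_p)\}^{1/(p-1)}$. Given $\zeta\in(0,1)$, choose $\gamma$ small. With probability tending to one, (13) is negative for $0<h<(1-\zeta)h_n$ and positive for $(1+\zeta)h_n<h\le\gamma$.

The density of $1/\chi_3^2$ at $1$ is $\varphi(1)$. So the number of training points with $0<h<(1\pm\zeta)h_n$ is binomial, with mean asymptotic to $(1\pm\zeta)nh_n\varphi(1)/2$. Let $\zeta\to0$. The error within class 1 tends to $0$ if $p<2$, to $1$ if $p>2$, and to $1-\exp\{-\varphi(1)/(2\tau_2)\}$ if $p=2$.

It remains to compute $\tau_2$. The $\chi_3^2$ density at $v$ is $v$ times the $\chi_1^2$ density. Hence, with $N$ standard normal,

$$E\frac{\chi_3^2}{1+\chi_3^2}=1-E\frac{N^2}{1+N^2}=E\frac1{1+N^2}=\frac{1-\Phi(1)}{\varphi(1)}.$$

Thus $\tau_2=\frac1{16}\big[1+2\{1-\Phi(1)\}/\varphi(1)\big]$, and $\varphi(1)/(2\tau_2)=\lambda\approx0.8375$. Multiplying by the prior probability $1/2$ completes the proof. □
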